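# Ternary Capacity of Neural ODEs for Gene Regulation: $N$ Sigmoid Genes Can Sustain $3^{N-o(N)}$ Stable Cell Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural ODE models of gene regulation, such as PerturbODE, represent cell types as stable steady states and regulatory programs as sigmoid modules. The standard picture treats a module as a binary switch: $N$ switches have $3^N$ steady states, of which $2^N$ are stable. We show that this loss is avoidable. For the logistic, Hill and clipped-linear activations, we construct networks of $N$ genes, with one module per gene and equal decay rates, that have $3^{N-O(\log^3N)}$ stable steady states. The weights are asymmetric and unrestricted in sign and size. For the clipped-linear activation the base 3 is optimal, and if the number of genes and their decay rates are free, the maximum with $l$ modules is exactly $(3^l+1)/2$. With the same freedom and a general activation, we characterize the finite sets of nondegenerate steady states that can be made stable together. We deduce that the largest numbers of stable and of nondegenerate steady states then have the same exponential growth rate in $l$.

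## 1 Introduction

A gene regulatory network (GRN) maintains many cell types with one set of genes. Since Kauffman (1969), these types have been modeled as attractors of the regulatory dynamics. Their number is therefore a basic measure of what a network can do.

PerturbODE (Lin et al., 2025) turns this picture into a model that can be fitted to overexpression screens. Genes drive a layer of sigmoid modules, the modules drive transcription, and each transcript decays at its own rate. Its authors offer a regularizer that encourages the observed end states to be locally stable, and they use stable fixed points to connect the model to a structural causal model (SCM). Two questions lie behind this design. How many stable states can a given number of modules hold? And how much do the steady-state equations, which are all that an SCM records, say about which states are stable?

The usual answer comes from switches. A self-activating gene is stable when off or on, and unstable when half-on. Weakly coupled switches thus have $3^N$ steady states, but only the $2^N$ Boolean ones are stable. A controller can hold a gene half-on, but a separate controller for each gene costs more than it gains. The difficulty is to stabilize exponentially many states with one wiring and almost no extra genes.

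We overcome this difficulty by making the half-on genes stabilize one another. Allowing arbitrary real weights, we prove that 1) $N$ sigmoid genes can sustain $3^{N-O(\log^3N)}$ cell types, which gives a capacity of exactly $\log_2 3$ bits per gene for the clipped-linear activation, and 2) $l$ clipped-linear modules with any number of genes can sustain $(3^l+1)/2$ cell types and no more. When genes and decay rates are unrestricted, we further prove that 3) simultaneous stability is equivalent to a path-connectivity condition, 4) in one clipped-linear network, gene speeds alone can select any family of stable half-on sets that contains the empty set and satisfies a parity rule, and 5) requiring stability does not lower the exponential growth rate of the number of nondegenerate steady states.

## 2 Related Work

**Multistability in sigmoid networks.** With one module per gene, the model is equivalent to the graded network of Hopfield (1984) without the symmetry assumption. Its clipped-linear version underlies cellular neural networks (Chua & Yang, 1988). Beer (1995) studied the phase portraits of small circuits. Cheng et al. (2006) gave conditions for $3^N$ steady states of which $2^N$ are stable, and Dimitrov (2023) surveys later results with these counts. For nondegenerate competitive threshold-linear networks, an index argument bounds the number of stable states by $2^{N-1}$ (Curto et al., 2019). Our upper bound uses the same classical argument.

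**Steep limits of regulatory dynamics.** Steady states of steep sigmoid systems can be read from combinatorial data (Veliz-Cuba et al., 2011; Duncan et al., 2021). Vidyasagar (1993) analyzed the location and stability of high-gain equilibria without assuming symmetry. Our Lemma A.1 is a version of that analysis for modules.

**Stabilization in mechanics and control.** We borrow two classical ideas. One is stabilization by separated time scales (Fisher & Fuller, 1958). The other is gyroscopic stabilization of an even number of unstable directions (Thomson & Tait, 1879). Sign conditions along the positive real axis are also familiar from strong and simultaneous stabilization (Youla et al., 1974; Blondel, 1994).

**Key Limitations.** The standard multistability constructions leave every half-on state unstable. The nonlinear identifiability results of Zweig et al. (2025) assume a contractive drift, and hence a single attractor. We know of no earlier construction in which $N$ sigmoid units have $3^{N-o(N)}$ stable states.

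## 3 Methods

### 3.1 Neural ODE formulation and cell types

A network with $d$ genes and $l$ modules is the system

$$\dot x=A\,\sigma(Bx-\beta)-Wx. \tag{1}$$

Here $A\in\mathbb R^{d\times l}$, $B\in\mathbb R^{l\times d}$, $\beta\in\mathbb R^l$, and $W$ is diagonal with positive entries. The continuous activation $\sigma$ acts elementwise. This is unperturbed PerturbODE with its module gains absorbed into $B$ and $\beta$. We allow thresholds of either sign. For the logistic activation, one extra constitutive gene and module make them all positive, as Lin et al. require.

The most economical case has $d=l=N$ and $A=W=I$:

$$\dot x=\sigma(Bx-\beta)-x. \tag{2}$$

Its steady states correspond, with the same Jacobian spectra, to those of the Hopfield form $\dot z=-z+B\sigma(z)-\beta$.

Define $H(s)=B(sI+W)^{-1}A$ and $J=H(0)$. The maps $z=Bx-\beta$ and $x=W^{-1}A\sigma(z)$ identify the steady states of (1) with the solutions of

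$$z=J\sigma(z)-\beta. \tag{3}$$

We call $(A,B,W)$ a *realization* of $J$.

A steady state is *nondegenerate* if $\sigma$ is $C^1$ near every $z_j$ and the Jacobian $ADB-W$ is invertible, where $D=\operatorname{diag}(\sigma'(z_j))$. It is a *cell type* if, in addition, the Jacobian is Hurwitz, meaning that all its eigenvalues have negative real part. For $\operatorname{Re}s\ge0$,

$$\det(sI+W-ADB)=\det(sI+W)\,\det\bigl(I-DH(s)\bigr). \tag{4}$$

Stability is therefore equivalent to invertibility of $I-DH(s)$ throughout $\operatorname{Re}s\ge0$.

### 3.2 Activations and patterns

Let $\sigma$ be nondecreasing, and $C^1$ with positive derivative on some open interval $\mathcal I$.

- It has **two levels** if it is $C^1$ near $-\infty$, with $\sigma(z)\to0$ and $z\sigma'(z)\to0$ there. ReLU and softplus are examples.
- It has **three levels** if it is also $C^1$ near $+\infty$, with $\sigma(z)\to1$ and $z\sigma'(z)\to0$ there. Examples are the logistic function, the Hill functions $z_+^n/(1+z_+^n)$, and $\operatorname{clip}(z)=\min(1,\max(0,z))$.

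We write $q$ for the number of levels. A *pattern* labels each module as off, half-on or, when $q=3$, on. Half-on means that the activity lies in the open interval $\sigma(\mathcal I)$. The set of half-on modules is denoted by $S$.

### 3.3 Stabilizing half-on genes with other half-on genes

Two unstable genes on different time scales can be stabilized by one shared signal that acts on them with opposite signs. For $t\ge3$, the matrix

$$\begin{pmatrix}1&0\\0&t^2\end{pmatrix}+\begin{pmatrix}t^2\\-t^3\end{pmatrix}\begin{pmatrix}1&1\end{pmatrix}$$

has negative trace and positive determinant.

Our construction chains groups of genes in this way, with alternating signs. Each group enters the stability calculation through a Gram matrix. Its positivity does not depend on *which* genes are half-on, so one wiring serves many patterns. Each group also opens a few new signals, too few to displace its steady states appreciably. Group sizes can then grow almost geometrically, and $O(\log^2N)$ groups suffice.

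## 4 Results: Number of Cell Types

All proofs are in the Appendix.

**A sigmoid gene can store almost a ternary digit.**

**Theorem 4.1.** *Let $\sigma$ have $q\in\{2,3\}$ levels. There is a constant $C=C(\sigma)$ such that, for every $N\ge2$, some network (2) with $N$ genes has at least*

$$q^{\,N-C\log^3N}$$

*cell types. For $\operatorname{clip}$ ($q=3$) and ReLU ($q=2$), no network (2) has more than $q^N$.*

The asymptotic capacity is thus exactly $\log_23$ bits per clipped-linear unit and one bit per ReLU unit. Any smaller rate can be reached with bounded parameters.

**Corollary 4.2.** *Let $\sigma$ have $q$ levels and let $1<\rho<q$. There is a constant $M$ such that, for every $N\ge M$, some network (2) has at least $\rho^N$ cell types, each attracting all states within sup-distance $1/M$. In this network each gene has at most $M$ regulators, and all weights and thresholds are at most $M$ in absolute value.*

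**Two decay rates attain the exact optimum for clipped-linear modules.**

**Theorem 4.3.** *Let $\sigma$ have three levels, and let $w_1\ne w_2$ be positive. For every $l\ge1$, some network (1) with $l$ modules, $2l$ genes and decay rates in $\{w_1,w_2\}$ has at least*

$$\frac{3^l+1}{2}$$

*cell types. For $\sigma=\operatorname{clip}$, no network with $l$ modules has more, whatever its number of genes and its decay rates.*

## 5 Results: Which Steady States Can Be Stable

In this section the number of genes and the decay rates are unrestricted.

**Simultaneous stability is a connectivity condition.**

**Theorem 5.1.** *Fix $J$ and $\beta$. Consider finitely many solutions of (3) with $\sigma$ of class $C^1$ near their coordinates, and let $D_1,\dots,D_p$ be their slope matrices. The following are equivalent.*

1. *Some realization of $J$ makes all of them cell types.*
2. *There is a continuous path of real matrices $X$ from $J$ to $0$ along which every $I-D_kX$ is invertible.*

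**Gene speeds alone can choose the cell types.** To *change the speed* of a gene is to multiply the right-hand side of its equation by a positive constant. This preserves every steady state, including those obtained after clamping any set of genes.

**Theorem 5.2.** *For every $l$ there is a clipped-linear network with $l$ modules and exactly $3^l$ steady states, one per pattern, with the following property. Let $\mathcal F$ be any family of even-sized subsets of $\{1,\dots,l\}$ that contains $\varnothing$. After a change of gene speeds, a steady state is a cell type if and only if its half-on set belongs to $\mathcal F$. No other set of cell types can be obtained by changing speeds.*

**Stability does not change the growth rate.** Let $\mathcal N_{\rm stab}(l)$ and $\mathcal N_{\rm all}(l)$ be the suprema, over all networks (1) with $l$ modules, of the numbers of cell types and of nondegenerate steady states.

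**Theorem 5.3.** *For every continuous activation that is $C^1$ on some open interval,*

$$\lim_{l\to\infty}\mathcal N_{\rm stab}(l)^{1/l}=\lim_{l\to\infty}\mathcal N_{\rm all}(l)^{1/l}\in[1,\infty].$$

## 6 Discussion

### 6.1 Interpreting modules and causal models

In the three-level cell types constructed for Theorem 4.1, about a third of the genes are half-on. Any on/off description of that network must merge exponentially many distinct cell types.

Theorem 5.2 limits the correspondence between ODEs and SCMs (Mooij et al., 2013) in the multistable case. One system of steady-state equations is compatible with $2^{2^{l-1}-1}$ different repertoires of cell types. Choosing among them requires information beyond those equations.

### 6.2 Limitations and open problems

These are extremal results, and they say nothing about typical or trained networks. The weights span many orders of magnitude, and the basins may be small. The constant in Corollary 4.2 depends on $\rho$.

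Our matching upper bounds concern piecewise-linear activations. For the logistic function, the common rate in Theorem 5.3 is at least 3, but we do not determine it. The theory of Khovanskii (1991) gives $\mathcal N_{\rm all}(l)\le2^{O(l^2)}$. We also do not know whether Theorem 5.3 holds within the smaller class (2), or whether the $\log^3N$ term can be removed.

## 7 Conclusion

The instability of half-on states belongs to particular wirings and is not forced by sigmoid regulation. With asymmetric coupling, $N$ sigmoid genes can sustain $3^{N-o(N)}$ cell types. For clipped-linear modules with unrestricted genes and decay rates, the bound imposed by topological degree is attained exactly.

## Impact Statement

This work is theoretical. Its constructions describe what a class of models can do and are not evidence that cells use these mechanisms.

## A Appendix

> **Notation.** $M_S$ is the principal submatrix of $M$ on $S$, and $v_S$ is the restriction of a vector. For a $q$-level activation, $\sigma^{-1}$ is the inverse of $\sigma|_{\mathcal I}$. We fix $\mu$ and $\eta>0$ with $[\mu-2\eta,\mu+2\eta]\subset\sigma(\mathcal I)$. Then $\mu>2\eta$, and also $1-\mu>2\eta$ if $q=3$. Finally, $\Omega$ is the skew-symmetric matrix with entries $\Omega_{ij}=\operatorname{sign}(j-i)$.

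We use the following fact several times.

**(E)** *If $|S|$ is even, then $\Omega_S$ has no real eigenvalue.*

Modulo 2, $\Omega_S$ equals $\mathbf 1\mathbf 1^\top-I$, whose square $(|S|-2)\mathbf 1\mathbf 1^\top+I$ is congruent to $I$. So $\Omega_S$ is invertible. Being skew-symmetric, it has no nonzero real eigenvalue either.

### A.1 The steep limit

**Lemma A.1.** *Let $\sigma$ have $q$ levels. Fix $A,B,W$, a vector $b$, and a pattern with half-on set $S$. Write $y(u)=Ju-b$, and suppose that $u^\circ\in\mathbb R^l$ satisfies the following conditions.*

1. *For $j\in S$, $u_j^\circ\in\sigma(\mathcal I)$ and $y_j(u^\circ)=0$. For $j$ off, $u^\circ_j=0$ and $y_j(u^\circ)<0$. For $j$ on, $u_j^\circ=1$ and $y_j(u^\circ)>0$.*
2. *$H(s)_S$ is invertible for $\operatorname{Re}s\ge0$.*
3. *$D^\circ(BA)_S$ is Hurwitz, where $D^\circ=\operatorname{diag}\bigl(\sigma'(\sigma^{-1}(u_j^\circ))\bigr)_{j\in S}$.*

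*Then for all large $\kappa$, the network $\dot x=A\sigma(\kappa(Bx-b))-Wx$ has a cell type whose module activities tend to $u^\circ$ as $\kappa\to\infty$.*

*Proof.* On a small closed ball about $u^\circ$, define

$$\Psi_\kappa(u)_j=\begin{cases}y_j(u)-\sigma^{-1}(u_j)/\kappa,&j\in S,\\ u_j-\sigma(\kappa y_j(u)),&j\notin S.\end{cases}$$

By condition 1, $\Psi_\kappa(u)$ converges uniformly to $\Lambda(u-u^\circ)$, where $\Lambda$ has the rows of $J$ on $S$ and the rows of $I$ elsewhere. Condition 2 at $s=0$ makes $\Lambda$ invertible. Brouwer's theorem, applied to $u\mapsto u-\Lambda^{-1}\Psi_\kappa(u)$, gives zeros $u\to u^\circ$. Each satisfies $u=\sigma(\kappa y(u))$, so $W^{-1}Au$ is a steady state. Its slopes satisfy $D_S\to D^\circ$, and $\kappa D_{jj}\to0$ for $j\notin S$.

Suppose that these states fail to be cell types along a sequence $\kappa\to\infty$. By (4), there are numbers $s$ with $\operatorname{Re}s\ge0$ and complex unit vectors $a$ with

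$$a=\kappa DH(s)a.$$

Since $H$ is bounded on this half-plane, $a_j\to0$ for $j\notin S$. This is already a contradiction if $S=\varnothing$. Otherwise, pass to a subsequence on which $a_S$ tends to a unit vector $a^\circ$, and $s$ either converges or tends to infinity.

If $s\to s^\circ$, the identity $a_S/\kappa=D_S(H(s)a)_S$ gives $H(s^\circ)_Sa^\circ=0$, contrary to condition 2.

If $|s|\to\infty$, then $sH(s)\to BA$, so $(s/\kappa)a_S\to D^\circ(BA)_Sa^\circ$. Hence $s/\kappa$ converges to an eigenvalue of $D^\circ(BA)_S$ with nonnegative real part, contrary to condition 3. ∎

One value of $\kappa$ serves any finite collection of patterns. For large $\kappa$, distinct patterns give distinct cell types.

### A.2 Proof of the lower bound in Theorem 4.1

By enlarging $C$, we may assume that $N$ is large. Put $L=\lceil C_0\log N\rceil$, where $C_0=C_0(\sigma)$ is chosen in Step 3. The remaining parameters are chosen in the order $\varepsilon$ small, $t$ large, $\kappa$ large.

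**Step 1: groups.** We first find integers $L=m_0\le m_1\le\dots\le m_r$, with $r=O(L\log N)$, such that

$$m_g-m_{g-1}\le m_g/L,\qquad 0\le N-L-q\sum_{g=1}^rm_g<qL. \tag{5}$$

Let $a_1=L$ and $a_{k+1}=a_k+\lfloor a_k/L\rfloor$, so that $(1+\frac1{2L})a_k\le a_{k+1}\le2a_k$. Take the longest initial segment $a_1,\dots,a_n$ with $q\sum a_k\le N-L$. Then $n=O(L\log N)$, and the remainder is less than $2qa_n$.

For $k=n,\dots,1$, add a second copy of $a_k$ whenever it fits. After step $k$, the remainder is less than $qa_k$. Sorting the resulting list gives $m_1,\dots,m_r$.

Group $0$ consists of $L$ genes, and group $g\ge1$ consists of $qm_g$ genes. The fewer than $qL$ remaining genes receive the constant input $y_j=-1$ and regulate nothing. They are always off, and we omit them below.

**Step 2: weights.** Introduce $m_r$ *channels*. These are linear combinations of expression levels, not additional genes. Channels $m_{g-1}+1,\dots,m_g$ *belong to* group $g$, where $m_{-1}=0$.

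Assign to each channel $c$ a block $K_c$ of genes in its own group, with all blocks disjoint. A block is a single gene in group $0$ and has $qL$ genes in every other group. The blocks fit by (5).

Let $U_g$ have one row per gene of group $g$ and one column per channel. Its column $c$ is

- $\varepsilon$ times a fixed generic vector, if $c$ belongs to an earlier group;
- the indicator of $K_c$, if $c$ belongs to group $g$;
- zero, if $c$ belongs to a later group.

Here "generic" means that any $m_g$ rows meeting all blocks of group $g$ form an invertible matrix on the first $m_g$ columns. Such vectors exist. The restricted indicator columns are independent and can be completed to a basis, so each of the finitely many determinants is a nonzero polynomial in the free entries.

Write $v=u-\mu\mathbf 1$, and let $v_g$ be its restriction to group $g$. Define the affine map $y(u)=Bu-b$ by

$$y_g=t^{2g}\bigl(v_g+(-t)^{-g}U_g\lambda\bigr),\qquad \lambda=(-t)^{r+1}\Bigl(\sum_{h=0}^rU_h^\top v_h-\theta\Bigr). \tag{6}$$

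The vector $\theta$ is specified next. We take $A=W=I$, so $J=B$ and $H(s)=B/(s+1)$.

**Step 3: admissible patterns.** Given a pattern, set $v_j=-\mu$ on off genes and $v_j=1-\mu$ on genes that are on. For each channel define

$$k_c=|K_c\cap S|,\qquad e_c=\sum_{j\in K_c\setminus S}v_j-\theta_c.$$

Take $\theta_c=0$ in group $0$. In the other groups, choose $\theta_c$ so that $e_c$ has mean zero under a uniformly random pattern.

Call a pattern *admissible* if each group $g$ has exactly $m_g$ half-on genes, and every channel outside group $0$ satisfies

$$k_c\ge L/2,\qquad |e_c|\le\eta L/2. \tag{7}$$

Group $0$ is then entirely half-on. Thus every channel has $k_c\ge1$ and $|e_c|/k_c\le\eta$.

Consider a uniformly random pattern on a group $g\ge1$. Its number of half-on genes is $\operatorname{Bin}(qm_g,1/q)$, whose mode is $m_g$. It therefore equals $m_g$ with probability at least $1/(N+1)$.

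By Hoeffding's inequality, a given channel violates (7) with probability at most $3e^{-c_1L}$, for some $c_1=c_1(\sigma)>0$. Choose $C_0$ so that $3Ne^{-c_1L}\le1/(2N+2)$. Each group then meets all its conditions with probability at least $1/(2N+2)$. The number of admissible patterns is consequently at least

$$q^{N-(q+1)L}(2N+2)^{-r}=q^{N-O(\log^3N)}. \tag{8}$$

It remains to verify the hypotheses of Lemma A.1 for each of these finitely many patterns. Fix one. Implied constants below may depend on $N$ and on the generic vectors.

Let $\bar U_g$ consist of the half-on rows of $U_g$, and put $R_g=\bar U_g^\top\bar U_g$. By Step 2, $R_g$ is positive definite on the first $m_g$ coordinates and zero outside that block. Set $R_{r+1}=I$ and $m_{r+1}=m_r$.

**Step 4: steady states.** The equations $y_S=0$ require $v$ to equal $-(-t)^{-g}\bar U_g\lambda$ on the half-on genes of group $g$. Substitution into the definition of $\lambda$ gives

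$$\sum_{g=0}^{r+1}(-t)^{-g}R_g\lambda=e+O(\varepsilon), \tag{9}$$

with a right-hand side independent of $t$.

Put $\lambda_c=(-t)^g\xi_c$ when $c$ belongs to group $g$. The column structure of $U_g$ gives

$$(-t)^{-g}U_g\lambda=\sum_{c\text{ belonging to }g}\xi_c\mathbf 1_{K_c}+O(t^{-1})\|\xi\|. \tag{10}$$

So (9) becomes the linear system

$$\bigl(\operatorname{diag}(k_c)+O(\varepsilon)+O(t^{-1})\bigr)\xi=e+O(\varepsilon),$$

where the $O(\varepsilon)$ terms do not depend on $t$. Fix $\varepsilon$ small. For all large $t$ there is a unique solution, it satisfies $\|\xi\|_\infty\le3\eta/2$, and it converges as $t\to\infty$.

For large $t$, every entry of (10) therefore has absolute value less than $2\eta$. The half-on activities lie in $[\mu-2\eta,\mu+2\eta]$. Every other gene has $|v_j|>2\eta$, so $y_j$ has the sign of $v_j$. This proves condition 1. It also shows that $D^\circ$ converges to a positive diagonal matrix as $t\to\infty$.

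**Step 5: stability.** Let $Q=D^\circ B_S$. Write $D_g$ for the block of $D^\circ$ on group $g$, and define

$$F(s)=(-t)^{-r-1}I+\sum_{h=0}^r(-t)^{-h}\,\bar U_h^\top\bigl(I-s\,t^{-2h}D_h^{-1}\bigr)^{-1}\bar U_h .$$

The matrix determinant lemma, applied to (6), gives

$$\det(Q-sI)=(-t)^{(r+1)m_r}\det F(s)\prod_{h=0}^r\det(t^{2h}D_h-sI).$$

The eigenvalues of $Q$ in $\operatorname{Re}s<0$ are thus exactly the zeros of $\det F$ there, with multiplicity. We will find $\sum_gm_g=|S|$ such zeros.

Fix $g\in\{0,\dots,r\}$, and put $s=t^{2g+1}\zeta$. Let $P_g=\lim_{t\to\infty}\bar U_g^\top D_g\bar U_g$, which is positive semidefinite of rank $m_g$. Regard $(-t)^{-r-1}I$ as term $h=r+1$ of $F$. Locally uniformly in $\operatorname{Re}\zeta<0$, term $h$ equals

$$\begin{cases}O(t^{h-2g-1}),&h<g,\\ (-t)^{-g-1}\bigl(P_g/\zeta+o(1)\bigr),&h=g,\\ (-t)^{-h}\bigl(R_h+o(1)\bigr),&h>g.\end{cases}$$

Moreover, term $h$ vanishes identically outside its first $m_h$ rows and columns.

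Multiply the first $m_{g+1}$ columns of $F$ by $(-t)^{g+1}$. Multiply the columns belonging to each group $h>g+1$ by $(-t)^h$. The rescaled matrix converges locally uniformly. The first $m_{g+1}$ columns of its limit are those of $P_g/\zeta+R_{g+1}$, and the columns belonging to $h>g+1$ are those of $R_h$.

This limit is block upper triangular. Its later diagonal blocks are diagonal matrices with entries $k_c>0$. On the leading block, $R_{g+1}$ is positive definite and $P_g$ is positive semidefinite of rank $m_g$. The limiting determinant is therefore a nonzero constant times

$$\prod_{i=1}^{m_g}\Bigl(1+\frac{\nu_i}{\zeta}\Bigr),\qquad \nu_i>0.$$

By Hurwitz's theorem on zeros of holomorphic limits, $Q$ has $m_g$ eigenvalues of the form $-t^{2g+1}(\nu_i+o(1))$. Different values of $g$ give different orders of magnitude. Together they account for all $|S|$ eigenvalues, so $Q$ is Hurwitz for large $t$. This is condition 3.

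In particular $B_S$ is invertible, which gives condition 2. Lemma A.1 and (8) complete the proof. ∎

*Proof of Corollary 4.2.* Choose $N_0$ and a network on $N_0$ genes with a finite collection of more than $\rho^{N_0}$ cell types. Take $\lfloor N/N_0\rfloor$ disjoint copies, and pad with genes whose input is a constant in $\mathcal I$. For large $N$, there are at least $\rho^N$ product cell types. Their basins contain products of fixed neighborhoods, and the bounds on weights, thresholds and regulators do not depend on $N$. ∎

### A.3 Proof of Theorem 4.3 and of the upper bounds

**Upper bounds.** Steady states solve $\Phi(z)=-\beta$, where $\Phi(z)=z-J\sigma(z)$. For ReLU and clip, $\Phi$ is affine on each of $q^l$ open boxes. A nondegenerate solution lies in a box on which $\Phi$ is invertible, so there are at most $q^l$ of them. This proves the upper bound in Theorem 4.1.

Now let $\sigma=\operatorname{clip}$. By (4) at $s=0$, every cell type has $\det\Phi'=\det(I-DJ)>0$. The images under $\Phi$ of the box boundaries and of the singular boxes have measure zero. Move $-\beta$ slightly off these images. Each original cell type persists in its box, and all solutions become nondegenerate.

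Let $n_+$ and $n_-$ count the solutions with positive and negative determinant. Since $\Phi$ is a bounded perturbation of the identity, it has degree one. Thus $n_+-n_-=1$. As $n_++n_-\le3^l$, we get $n_+\le(3^l+1)/2$.

**Construction.** Take

$$A=\begin{pmatrix}w_1I\\w_2I\end{pmatrix},\qquad W=\operatorname{diag}(w_1I,w_2I).$$

Since $w_1\ne w_2$, partial fractions give a real matrix $B$ with

$$H(s)=\frac{w_1w_2}{(s+w_1)(s+w_2)}\Bigl(I+\delta\Omega+s(\Omega-\varepsilon I)\Bigr).$$

Then $J=I+\delta\Omega$ and $BA=w_1w_2(\Omega-\varepsilon I)$. Put $b=\mu J\mathbf 1$. We check Lemma A.1 for every pattern with $|S|$ even.

At $\delta=0$, condition 1 holds with $u_S^\circ=\mu\mathbf 1$. It persists for small $\delta>0$, which we now fix.

Condition 3 holds for every $\varepsilon>0$, because $(D^\circ)^{-1}$ defines a strict quadratic Lyapunov function for $D^\circ(\Omega_S-\varepsilon I)$.

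By (E), the eigenvalues $i\omega$ of $\Omega_S$ have $\omega\ne0$. The zeros of $\det H(s)_S$ are

$$s=\frac{1+i\delta\omega}{\varepsilon-i\omega},\qquad\text{with}\qquad \operatorname{Re}s=\frac{\varepsilon-\delta\omega^2}{\varepsilon^2+\omega^2}.$$

For small $\varepsilon$ these real parts are negative for all even $S$, which gives condition 2.

The number of patterns with $|S|$ even is $\sum_{k\text{ even}}\binom lk2^{l-k}=(3^l+1)/2$. ∎

### A.4 Proof of Theorem 5.1

If statement 1 holds, then by (4) the path $X=H(s)$, for $s\in[0,\infty]$, proves statement 2.

Conversely, take a path as in statement 2. By compactness, there is $\delta>0$ such that every $I-D_kX$ is invertible for all *complex* $X$ within distance $\delta$ of the path. Choose points $J=J_0,J_1,\dots,J_n=0$ along the path with $\|J_{i-1}-J_i\|<\delta/2$. Consider genes $x_1,\dots,x_n\in\mathbb R^l$ governed by

$$\dot x_i=w_i\Bigl[\sigma\Bigl(\sum_{j=1}^n(J_{j-1}-J_j)x_j-\beta\Bigr)-x_i\Bigr]. \tag{11}$$

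This is a realization of $J$, with

$$H(s)=\sum_{j=1}^n(J_{j-1}-J_j)\frac{w_j}{s+w_j}.$$

Set $w_j=t^j$. For $\operatorname{Re}s\ge0$ and $w>0$, we have

$$\Bigl|\frac w{s+w}\Bigr|\le\min\Bigl(1,\frac w{|s|}\Bigr),\qquad\Bigl|1-\frac w{s+w}\Bigr|\le\frac{|s|}w.$$

Let $i\in\{1,\dots,n\}$ be nearest to $\log_t|s|$, with $i=1$ when $s=0$. The factors $w_j/(s+w_j)$ are within $t^{-1/2}$ of $0$ for $j<i$, and within $t^{-1/2}$ of $1$ for $j>i$. Hence, uniformly in $\operatorname{Re}s\ge0$,

$$\|H(s)-J_i\|\le\|J_{i-1}-J_i\|+O(t^{-1/2})<\delta$$

for large $t$. By (4), all $p$ states are cell types. ∎

The same estimates show that, for each $i$,

$$H(t^{i+1/2})\to J_i\qquad(t\to\infty). \tag{12}$$

### A.5 Proof of Theorem 5.2

Take $J=2I$ and $\beta=\frac12\mathbf 1$. The solutions of (3) form the set $\{-\frac12,\frac12,\frac32\}^l$. The slope matrix $D$ is the diagonal indicator of $S$, so stability depends only on $S$. Writing $M=I-X$, we have $\det(I-DX)=\det M_S$.

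If $S=\varnothing$, the Jacobian is $-W$, which is always Hurwitz. If $|S|$ is odd, then $\det(I-DJ)=-1$, so the state is never a cell type. This proves the last assertion.

For the construction, first follow the polygonal path

$$M:\quad -I\ \to\ -I+\Omega\ \to\ I+\Omega\ \to\ I.$$

By skew-symmetry and (E), no even principal minor vanishes along it.

Next, for each nonempty even set $T$, we build a loop based at $I$ that makes only the minor on $T$ change sign. Let $e$ be the normalized indicator of $T$, let $f$ be the indicator of its complement, and put

$$M^T=I-ee^\top+ef^\top-fe^\top .$$

On the segment from $I$ to $M^T$, the symmetric part is positive definite except at the endpoint. No principal minor vanishes before that point.

Suppose that $x\ne0$ is supported on $S$ and $(M^Tx)_S=0$. Then $x^\top M^Tx=0$, so $x$ is a multiple of $e$ and $S\supseteq T$. Since $M^Te=-f$, we must have $S=T$. Thus the minor on $T$ is the only principal minor of $M^T$ that vanishes. A sufficiently small further move makes it negative while keeping all others nonzero. Return from this turning point to $I$ along the same route.

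Append all these loops to the path. Subdivide it finely, including the base points and turning points, and form the network (11). The subdivision can be chosen fine enough for Appendix A.4 to apply to each of the finitely many paths considered below.

Given $\mathcal F$, assign speed $1$ to all genes on the loops with $T\in\mathcal F$. Their contributions to $H$ cancel, because the increments around a loop sum to zero. Assign speeds $t,t^2,\dots$ to the remaining steps in order.

No minor indexed by $S\in\mathcal F$ vanishes on the remaining path. By Appendix A.4, the corresponding states are cell types for large $t$.

If $S\notin\mathcal F$ is even, its loop remains. By (12), $\det(I-DH(s))<0$ for some real $s>0$. This determinant tends to $1$ as $s\to\infty$, so it has a positive root, and the state is unstable. ∎

### A.6 Proof of Theorem 5.3

Both counting functions are at least one, and disjoint unions show that they are supermultiplicative. By Fekete's lemma, both limits exist and equal the corresponding suprema.

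Clearly $\mathcal N_{\rm stab}\le\mathcal N_{\rm all}$. It therefore suffices to show that, if some network with $l$ modules has $p$ nondegenerate steady states, then

$$\mathcal N_{\rm stab}(nl)\ge2^{-p}p^n\qquad\text{for all even }n. \tag{13}$$

Let $J$ and $D_1,\dots,D_p$ belong to such a network. Its $n$ disjoint copies have steady-state matrix $I_n\otimes J$. Each word $(k_1,\dots,k_n)\in\{1,\dots,p\}^n$ gives a steady state with slope matrix $\mathbf D=\operatorname{diag}(D_{k_1},\dots,D_{k_n})$.

Call a word *even* if each letter occurs an even number of times. For independent uniform signs $\epsilon_k$, the number of even words is

$$\mathbb E(\epsilon_1+\dots+\epsilon_p)^n\ge2^{-p}p^n.$$

By Theorem 5.1, it is enough to join $I_n\otimes J$ to $0$ by one path that is valid for all even words.

**Reduction to rank-one steps.** Pass from $J$ to a generic matrix $Y$ by replacing one column at a time, and then from $Y$ to $0$ in the same way. At each intermediate matrix $X$, the determinant $\det(I-D_kX)$ is a polynomial in $Y$. It is nonzero, as one sees by taking $Y=J$ on the first leg and $Y=0$ on the second. We can therefore choose $Y$ so that none of these determinants vanishes.

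It remains to join $I_n\otimes X$ to $I_n\otimes(X+ab^\top)$, given that every $I-D_kX$ and $I-D_k(X+ab^\top)$ is invertible.

**One step.** Put $\gamma_k=b^\top(I-D_kX)^{-1}D_ka$. Invertibility at the second endpoint means that $\gamma_k\ne1$. For an even word, let $\Gamma=\operatorname{diag}(\gamma_{k_1},\dots,\gamma_{k_n})$. For every $\Theta\in\mathbb R^{n\times n}$, the matrix determinant lemma gives

$$\det\Bigl(I-\mathbf D\bigl(I_n\otimes X+\Theta\otimes ab^\top\bigr)\Bigr)=\det(I-\Gamma\Theta)\prod_{i=1}^n\det(I-D_{k_i}X).$$

Move $\Theta$ along the polygonal path

$$0\ \to\ \varepsilon\Omega\ \to\ I+\varepsilon\Omega\ \to\ I.$$

The first and last segments are valid for small $\varepsilon$, because $I$ and $I-\Gamma$ are invertible.

Suppose that the middle segment fails along a sequence $\varepsilon\to0$. Then there are $\tau_\varepsilon\in[0,1]$ and real unit vectors $x^\varepsilon$ with

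$$(I-\tau_\varepsilon\Gamma)x^\varepsilon=\varepsilon\Gamma\Omega x^\varepsilon.$$

Pass to a subsequence with $\tau_\varepsilon\to\tau$ and $x^\varepsilon\to x$. The unit vector $x$ is supported on $T=\{i:\tau\gamma_{k_i}=1\}$. This set has even size, because the word is even. Multiplying the rows in $T$ by $\tau/\varepsilon$ gives

$$\frac{\tau-\tau_\varepsilon}{\varepsilon}\,x^\varepsilon_T=(\Omega x^\varepsilon)_T\ \longrightarrow\ \Omega_Tx_T.$$

Since $x_T\ne0$, the real numbers $(\tau-\tau_\varepsilon)/\varepsilon$ converge to an eigenvalue of $\Omega_T$. This contradicts (E).

There are finitely many even words, so one small $\varepsilon$ works for all of them. Concatenating the steps gives the required path and proves (13). ∎
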